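# The sharp rate of stability of Fourier phase retrieval under a loose support constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $f$ be a compactly supported function on $\mathbb R^n$, $n\ge2$. Suppose that $|\hat f|$ is known up to an $L_2$ error $\varepsilon$, and the convex hull of the support up to a margin $\eta$. For almost every $f\in H^2$ supported in a given convex body (in the sense of prevalence), we show that the worst reconstruction error, modulo trivial ambiguities, has exact order $\min(1,\eta^2/\log(1/\varepsilon))$. This holds uniformly for small $\varepsilon$ and $\eta\ge\varepsilon^\kappa$, with $\kappa=\kappa(f)>0$. If $f\in H^3$ and all functions are real-valued, the order becomes $\min(1,\eta^3/\log^2(1/\varepsilon))$. In the complex case with fixed $\eta$, the worst error after aligning phases and centroids is asymptotic to $\frac2\pi\|\Delta f\|_2\,\eta^2/\log(1/\varepsilon)$. The main tool is a quantitative connectedness theorem for the complex zeros of $\hat f$.**

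***Index Terms*—Phase retrieval, stability, support constraint, entire functions**

## I. Introduction

A diffraction experiment records the modulus of the Fourier transform of an object and loses the phase. Usually one also knows a bounded region containing the object. The exponentials form a continuous frame in $L_2$ of that region, and the task is to invert the map $f\mapsto|\hat f|$.

Translations, unimodular constants and the reflection $\tilde f(t)=\overline{f(-t)}$ leave the data unchanged. Errors are therefore measured by
$$d(f,g)=\inf\{\|f-c\,g_1(\cdot-a)\|_2:\ |c|=1,\ a\in\mathbb R^n,\ g_1\in\{g,\tilde g\}\}.$$

*Uniqueness* is governed by factorization. In one variable, non-real zeros of $\hat f$ can be flipped. In several variables, uniqueness holds when $\hat f$ is irreducible [1]. This is the generic situation for finite arrays [2], although large classes of exceptions exist [3]. See [4] for a survey.

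*Stability* is much less understood. It cannot be uniform in infinite dimensions [5], [6], so the question is the rate at a given $f$. Estimates are known for the short-time Fourier transform [7] and within the class of indicators of at most two intervals [8]. For the Fourier transform of a general function, Steinerberger obtained the following.

*Theorem 1.1:* ([9]) If $1\le p<2$ and $f,g\in L_1\cap L_2(\mathbb R^n)$, then
$$\|f-g\|_2^2\le2\big\||\hat f|-|\hat g|\big\|_2^2+\|f-g\|_p^2+8\!\!\int\limits_{|\hat f|\le10\|f-g\|_p}\!\!|\hat f|^2+\tfrac65\big\|\operatorname{Im}\overline{\hat f}|\hat f|^{-1}\hat g\big\|_2^2 .$$

Railo [10] gave a version without the last term, and Zakharova [11] extended the estimate to continuous frames. In all three papers the unknown difference $f-g$ remains on the right-hand side. Starting from [11], we ask what the optimal right-hand side is when only the data error and the support constraint may appear in it.

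There is good evidence that the tightness of the constraint matters. Fienup [12] observed numerically that complex objects can be reconstructed under sufficiently strong support constraints. Experimentalists know that loose ones admit defocused copies of the object [13]. Barnett, Epstein, Greengard and Magland [14] proved in a discrete model that a loose support makes the linearized problem degenerate. To our knowledge, no rate was known for the nonlinear continuous problem at a typical object.

### A. Mathematical setup

Throughout, $n\ge2$, $z=x+iy\in\mathbb C^n$, and the dot product is bilinear. Open balls are denoted by $B(z,r)$, and $B_r=B(0,r)$. For a nonzero compactly supported $f\in L_2$ put
$$F(z)=\hat f(z)=(2\pi)^{-n/2}\int f(t)e^{-it\cdot z}dt,\qquad F^*(z)=\overline{F(\bar z)},\qquad Z=\{F=0\}.$$
Thus $F^*$ is the transform of $\tilde f$. Let $K$ be the convex hull of $\operatorname{supp}f$, let $K_\eta$ be its closed $\eta$-neighbourhood, and let $h(y)=\max_{t\in K}t\cdot y$.

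*Definition 1.1:* A function $g\in L_2$ is $(\varepsilon,\eta)$-admissible if $\operatorname{supp}g\subset K_\eta$ and $\||\hat g|-|\hat f|\|_2\le\varepsilon$. The worst error is
$$\Omega(\varepsilon,\eta)=\sup\{d(f,g):g\text{ is }(\varepsilon,\eta)\text{-admissible}\}.$$
In the *complex case* all such $g$ are allowed, and we set $k=2$. In the *real case* $f$ and $g$ are real-valued, and we set $k=3$.

We write $T=\log(1/\varepsilon)$ and measure the smoothness of $f$ by
$$\omega_k(s)=\big\|\min(1,s|x|^k)F(x)\big\|_{L_2(\mathbb R^n)}.$$
This function is nondecreasing, tends to $0$ with $s$, and satisfies $\omega_k(\lambda s)\le\lambda\omega_k(s)$ for $\lambda\ge1$. In particular $\omega_k(s)\ge s\,\omega_k(1)$ for $s\le1$. If $f\in H^k$, then $\omega_k(s)\asymp\min(1,s)$.

*Definition 1.2:* Put $\Lambda(z)=(2+|z|)/\min(1,|x|,|y|)$. We call $f$ nondegenerate if, for some $N$,
$$|F(z)|+|\nabla F(z)|\ge(2+|z|)^{-N}e^{h(y)}\qquad(z\in\mathbb C^n),\tag1$$
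$$|F^*(z)|+|\nabla_ZF^*(z)|\ge\Lambda(z)^{-N}e^{h(-y)}\qquad(z\in Z,\ x\neq0,\ y\ne0).\tag2$$
Here $|\nabla_ZF^*|=\operatorname{dist}(\nabla F^*,\mathbb C\nabla F)$ is the norm of the derivative of $F^*$ along $Z$.

Besides the Paley–Wiener theorem and classical potential theory in a half-plane, we use two standard facts.

- **(D)** ([15], rescaled) If $\mu$ is a smooth bounded $\bar\partial$-closed $(0,1)$-form on $B_R$, then $\bar\partial u=\mu$ has a smooth solution with $\sup|u|\le C_nR\sup|\mu|$.
- **(P)** ([16, Thm. 4.1.9]) Let $U_j$ be plurisubharmonic on $\mathbb C^n$ and locally uniformly bounded above. Unless $U_j\to-\infty$ locally uniformly, a subsequence converges in $L_{1,loc}$ to a plurisubharmonic $U$. Along it, $\limsup U_j(z_j)\le U(z)$ whenever $z_j\to z$.

### B. Contributions

We show that almost every $f$ is nondegenerate (Theorem 2.1). For every nondegenerate $f\in H^1$ we prove
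$$\Omega(\varepsilon,\eta)\asymp\omega_k\!\left(\frac{\eta^k}{\log^{k-1}(1/\varepsilon)}\right)\qquad(\varepsilon<\varepsilon_0,\ \eta\ge\varepsilon^\kappa),$$
where $\varepsilon_0$, $\kappa$ and the implied constants depend only on $f$ (Theorem 2.3). The upper bound needs no smoothness, and the lower bound needs no nondegeneracy. For such $f$, any fixed margin makes the stability logarithmic, whereas exact knowledge of $K$ makes it Hölder. We do not determine the best Hölder exponent.

Theorem 2.4 treats the complex case with fixed $\eta$, for nondegenerate $f\in H^2$ with nonzero integral. It gives the exact asymptotic constant for the error after alignment of phases and centroids. To leading order, the extremal perturbation is a defocus.

The idea of following the connected zero set of $F$ goes back to the "zero sheets" of [17]. Our quantitative connectedness theorem (Theorem 2.2) is modelled on the classical proof that an ample divisor is connected, and on Ehrenpreis's proof of Hartogs' theorem [18]. The extremal multiplier in Theorem 2.4 is a continuous analogue of a Huffman sequence [19].

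## II. Stability

Constants $c,C>0$ depend only on $f$ and may change from line to line. Nondegeneracy is invariant under translations, so we assume that $0$ is interior to $K$. Then $\alpha|y|\le h(y)\le\beta|y|$ with $\alpha,\beta>0$. We freely use that $|F|\le Ce^{h(y)}$ and that $e^{h(\pm y)}$ varies by a bounded factor on unit balls.

*Lemma 2.1:* Let $u,v$ be holomorphic in a ball $B(z,\rho)$ of any dimension, with $|v|\le1$ and $|uv|\le\lambda$. Then $|u(w)||v(w')|^5\le\lambda$ for all $w,w'\in B(z,\rho/4)$.

*Proof.* In a complex line through $w$ and $w'$, take the circle with centre $w'$ and radius $3\rho/4$. The Poisson kernel of $w$ is at most $5$ on it. By subharmonicity,
$$\log|u(w)|\le\log\lambda+5\,\mathrm{mean}(-\log|v|)\le\log\lambda-5\log|v(w')|.\qquad\blacksquare$$

*Lemma 2.2:* Assume (1). Let $M\ge2$ and $|z|\le2M$.

(a) If $0<\rho\le1$, $u$ is holomorphic in $B(z,\rho)$ and $|Fu|\le\lambda$ there, then $|u(z)|\le M^C\rho^{-5}\lambda e^{-h(y)}$. The same holds with $F^*$ and $h(-y)$.

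(b) There is $r=M^{-C}\le1/2$ with the following property. For $z\in Z$, take unitary coordinates $(w',w_n)$ centred at $z$ in which $Z$ is tangent to $\{w_n=0\}$. Then $Z\cap\{|w'|<r,|w_n|<r\}$ is a holomorphic graph $\psi(w')=(w',\psi_n(w'))$ over $\{|w'|<r\}$, with $|\psi_n(w')|\le|w'|$.

*Proof.* (a) The function $v=F/(Ce^{h(y)})$ is bounded by $1$ on $B(z,1)$. By (1) and Cauchy's inequality, $|v|\ge\rho M^{-C}$ somewhere in $B(z,\rho/4)$. Apply Lemma 2.1.

(b) By (1), $F/\partial_{w_n}F(z)=w_n+O(M^C|w|^2)$. Rouché's theorem gives one simple zero $\psi_n(w')$ for each $w'$. It satisfies $|\psi_n|\le M^C(|w'|^2+|\psi_n|^2)\le(|w'|+|\psi_n|)/2$. $\blacksquare$

The next two theorems are proved in the Appendix. Let $E\subset\mathbb R^n$ be a nonempty compact set with the following property: for some $c>0$, all $t\in E$ and all $0<\rho\le1$, the set $E$ contains a ball of radius $c\rho$ lying within distance $\rho$ of $t$. Convex bodies and closures of bounded Lipschitz domains qualify. For an integer $l\ge0$, let $H^l_E$ be the space of complex-valued, or of real-valued, functions in $H^l(\mathbb R^n)$ supported in $E$.

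*Theorem 2.1:* There is a Gaussian random element $W$ of $H^l_E$ such that, for every $f_0\in H^l_E$, the function $f=f_0+W$ is almost surely nondegenerate, with $K=\operatorname{conv}E$ and $\hat f(0)\ne0$.

Thus nondegeneracy is prevalent in the sense of [20]. This is what we mean by "almost every".

*Theorem 2.2:* Assume (1). There is $c_0\in(0,1)$ such that, for all large $R$, any two points of $Z\cap B_{c_0R}$ lie in the same connected component of $Z\cap B_R$.

We deduce that an approximate solution differs from $F$ or $F^*$ essentially by a holomorphic phase.

*Lemma 2.3:* Let $f$ be nondegenerate. There are $A\ge3$ and $R_0,c,C$ with the following property. Let $M\ge R\ge R_0$, and let $G$ be an entire function such that, on $B_{2R}$,
$$|G|\le Me^{h(y)},\qquad|GG^*-FF^*|\le M^{-A}e^{h(y)+h(-y)}.\tag3$$
Then for one of the pairs $(G_1,h_1(y))=(G,h(y))$ or $(G^*,h(-y))$ there is a holomorphic $\theta$ on $B_{cR}$, real at real points, with
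$$|G_1e^{-i\theta}-F|\le M^{-n-3}e^{h(y)},\qquad|\operatorname{Im}\theta+h_1(y)-h(y)|\le C\log M.\tag4$$

*Proof.* Put $\delta=M^{-A}$ and take $r$ from Lemma 2.2. The exponents $C$ below do not depend on $A$, which is chosen last, so every quantity $M^C\delta$ is small.

*First step: $G$ or $G^*$ is small on $Z$.* For $z\in Z\cap B_R$ set
$$m(z)=e^{-h(y)}\sup_{Z\cap B(z,r/8)}|G|,\qquad m^*(z)=e^{-h(-y)}\sup_{Z\cap B(z,r/8)}|G^*|.$$
We claim that
$$\max(m(z),m^*(z))\ge M^{-C_1}\tag5$$
for some $C_1$.

In any chart $\psi$, the map $\zeta\mapsto\psi(\zeta e_1)$ has a derivative of norm $1$ at $0$. By the Schwarz formula, its real part and its imaginary part each reach norm $\rho/2$ somewhere on $|\zeta|=\rho<r$. Use this for the imaginary part with $\rho=r/100$. At the point obtained, use it for the real part with $\rho=r/1000$. This gives $z_1\in Z\cap B(z,r/40)$ with $\Lambda(z_1)\le M^C$.

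By (2) and Cauchy's inequality in the chart at $z_1$, there is $z_2\in Z\cap B(z_1,r/20)$ with $|F^*(z_2)|\ge M^{-C}e^{h(-y)}$. At $z_2$ we have $\nabla(FF^*)=F^*\nabla F$. Hence (1), (3) and Cauchy's inequality give
$$|\nabla(GG^*)(z_2)|\ge M^{-C}e^{h(y)+h(-y)}.$$
Since $|\nabla G|\le CMe^{h(y)}$ and $|\nabla G^*|\le CMe^{h(-y)}$, (5) follows.

Suppose that $m^*(z)\ge M^{-C_1}$. Apply Lemma 2.1 to $G\circ\psi$ and $G^*\circ\psi/(CMe^{h(-y)})$, whose product is small by (3). We get
$$|G|\le M^C\delta e^{h(y)}\quad\text{on }Z\cap B(z,r/4).$$
Then $m<M^{-C_1}$ at $z$ and nearby, so $m^*\ge M^{-C_1}$ nearby by (5). The same argument applies with $G$ and $G^*$ exchanged.

Thus $\{m\ge M^{-C_1}\}$ and $\{m^*\ge M^{-C_1}\}$ are disjoint, relatively open, and cover $Z\cap B_R$. By Theorem 2.2 one of them contains $Z\cap B_{c_0R}$. Therefore one of the two pairs satisfies
$$|G_1|\le M^C\delta e^{h_1(y)}\quad\text{on }Z\cap B_{c_0R}.\tag6$$
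In either case $|G_1|\le Me^{h_1(y)}$, $G_1G_1^*=GG^*$, and $h_1-h$ is odd.

*Second step: local quotients.* Put $\rho=r/20$. For each $z\in B_{c_0R-1}$ there is a holomorphic $q_z$ on $B(z,5\rho)$ with
$$|G_1-Fq_z|\le M^C\delta e^{h_1(y)}.\tag7$$
If this ball misses $Z$, take $q_z=G_1/F$. Otherwise use the chart at a zero in the ball and take
$$q_z(w)=\frac{G_1(w)-G_1(\psi(w'))}{F(w)}.$$
This is holomorphic because $\nabla F\neq0$ on $Z$, and (7) follows from (6).

Lemma 2.2(a) gives $|q_z|\le M^Ce^{h_1(y)-h(y)}$ on $B(z,4\rho)$. By (3) and (7),
$$|FF^*(q_zq_{\bar z}^*-1)|\le M^C\delta e^{h(y)+h(-y)}.$$
Two more applications of that lemma give the first of the following estimates on $B(z,3\rho)$:
$$|q_zq_{\bar z}^*-1|\le M^C\delta,\qquad M^{-C}\le|q_z|e^{h(y)-h_1(y)}\le M^C.\tag8$$
The lower bound in the second follows from the first and the upper bound for $q_{\bar z}$. Subtracting two instances of (7) and dividing in the same way, we obtain
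$$|q_z/q_{z'}-1|\le M^C\delta\quad\text{on }B(z,3\rho)\cap B(z',3\rho).$$

*Third step: gluing.* Take a smooth partition of unity $\chi_j$ on $B_{c_0R/2}$, subordinate to balls $B(z_j,\rho)$, with $\sum|\nabla\chi_j|\le C/\rho$. Put $q=\sum\chi_jq_{z_j}$. Near $z$ we have
$$q/q_z=1+O(M^C\delta),\qquad\bar\partial q=\sum(q_{z_j}-q_z)\bar\partial\chi_j.$$
So the closed form $\bar\partial q/q$ is $O(M^C\delta)$. By (D) it equals $\bar\partial u$ with $u=O(M^C\delta)$.

The function $p=qe^{-u}$ is holomorphic, and $pp^*=1+O(M^C\delta)$ by (8). Hence $p/\sqrt{pp^*}$ has no zeros and has modulus one at real points. Write it as $e^{i\theta}$. Then $e^{i\theta(z)}=q_z(z)(1+O(M^C\delta))$, and (4) follows from (7) and (8) for large $A$. $\blacksquare$

We can now prove the main result.

*Theorem 2.3:* Let $f\in L_2(\mathbb R^n)$, $n\ge2$, be nonzero and compactly supported. Put $s=\eta^k/T^{k-1}$, where $k=2$ in the complex case and $k=3$ in the real case. There are $\varepsilon_0,c,C>0$ and $\kappa\in(0,1/2]$, depending only on $f$, such that for $0<\varepsilon<\varepsilon_0$:

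(i) if $f$ is nondegenerate and $\eta\ge\varepsilon^\kappa$, then $\Omega(\varepsilon,\eta)\le C\omega_k(s)$;

(ii) if $f\in H^1$ and $\eta\ge\varepsilon^{1/2}$, then $\Omega(\varepsilon,\eta)\ge c\,\omega_k(s)$.

*Proof of (i).* The bound is trivial for $s\ge1$, so let $\eta\le T^{1-1/k}$. Let $g$ be admissible and $G=\hat g$. Then $GG^*-FF^*$ is the transform of a function supported in $K_\eta-K_\eta$ and bounded by $C\||G|^2-|F|^2\|_1\le C\varepsilon$. Consequently, on $\mathbb C^n$,
$$|G|\le C(1+\eta)^ne^{h(y)+\eta|y|},\qquad|GG^*-FF^*|\le C(1+\eta)^n\varepsilon\,e^{h(y)+h(-y)+2\eta|y|}.\tag9$$
Choose
$$\gamma=\frac1{A+1},\qquad\kappa=\frac\gamma2,\qquad M=\varepsilon^{-\gamma},\qquad R=\frac{\gamma T}{8\eta}.$$
For small $\varepsilon$ we have $R_0\le R\le M$ and $C(1+\eta)^n\le M^{1/2}$. Also $e^{2\eta|y|}\le M^{1/2}$ on $B_{2R}$. So (3) holds, and Lemma 2.3 provides $G_1$ and $\theta$. Note that $s\asymp R^{-k}\log M$ and $\varepsilon\le M^{-3}\le Cs$.

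Expand $\theta=\sum\theta_j$ in homogeneous polynomials. Since $h_1-h$ is positively homogeneous, (4) gives
$$|\operatorname{Im}(\theta(2z)-2\theta(z))|\le C\log M\quad\text{on }B_{cR/2}.$$
The homogeneous parts of $\theta(2z)-2\theta(z)$ are $(2^j-2)\theta_j$. The Schwarz formula on lines through $0$ therefore yields
$$|\theta_j(z)|\le C\log M\,\big(|z|/(cR)\big)^j,\qquad j\ge2.\tag{10}$$
In particular $\sum_{j\ge k}|\theta_j(z)|\le Cs|z|^k$ for $|z|\le cR/2$.

In the real case we must also bound $\theta_2$. Both $F$ and $G_1$ take conjugate values at $\pm x$, so (4) gives
$$|F(x)|\,\big|e^{i(\theta(x)+\theta(-x))}-1\big|\le2M^{-n-3}.$$
Fix a real ball on which $|F|$ is bounded below. By continuity, $\theta(x)+\theta(-x)$ is within $Cs$ of a constant on it, and hence so is $\theta_2$. Equivalence of norms on quadratic polynomials gives $|\theta_2(x)|\le Cs|x|^2$.

In both cases, then, $|\theta-\theta_0-\theta_1|\le Cs(1+|x|^k)$ for $|x|\le cR/2$. Since $\theta_0+\theta_1$ is a real affine function,
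$$d(f,g)\le\|G_1e^{-i(\theta_0+\theta_1)}-F\|_2\le I_1+I_2,$$
where $I_1$ and $I_2$ are the norms over $|x|\le cR/2$ and over its complement.

*First term.* By (4) and the bound on the phase,
$$I_1\le CR^{n/2}M^{-n-3}+Cs+C\omega_k(s)\le C\omega_k(s).$$

*Second term.* Here $s|x|^k\ge1$ for small $\varepsilon$. Hence
$$I_2\le\varepsilon+2\|F\|_{L_2(|x|>cR/2)}\le C\omega_k(s).$$

*Proof of (ii).* Since $\Omega$ is nondecreasing in $\eta$ and $\omega_k\le\|f\|_2$, it suffices to treat $s\le s_0$ for a small $s_0=s_0(f)$.

*Construction.* Put
$$\varphi_2(u)=1-\cos u,\qquad\varphi_3(u)=(1-\cos u)\sin u,$$
$$m=\lceil2T\rceil,\qquad L=\frac m{2e^2},\qquad\rho=\frac\eta{2m}.$$
Then $L\ge1$ and $L\rho^k\asymp s$. For $0\le\lambda\le L$ and $t\in\mathbb R^n$ with $|t|\le\rho$, set
$$\theta(x)=\lambda\varphi_k(t\cdot x),\qquad\hat g_0=Fe^{i\theta},\qquad\hat g=F\sum_{j<m}\frac{(i\theta)^j}{j!}.$$
The function $g$ is a combination of translates of $f$ by vectors of length at most $\eta$. It is real in the real case, because $\varphi_3$ is odd. Since $|\theta|\le m/e^2$, we have $|\theta|^m/m!\le e^{-m}$, and so $\|g-g_0\|_2\le\varepsilon^2\|f\|_2$. Thus $g$ is admissible.

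The mean of $|e^{i\lambda u}-1|^2$ over $\lambda\in[0,L]$ is at least $c\min(1,L|u|)^2$. For each $x$, a fixed proportion of the vectors $t$ satisfy $|\varphi_k(t\cdot x)|\ge c\min(1,\rho|x|)^k$. By averaging, some pair $(\lambda,t)$ satisfies
$$c\,\omega_k(s)\le\|g_0-f\|_2\le C\omega_k(s).\tag{11}$$
The upper bound holds for every pair, since $|\varphi_k(u)|\le|u|^k$.

*Trivial ambiguities.* The set $\{cf(\cdot-a):|c|=1,\ a\in\mathbb R^n\}$ is closed, so it either contains $\tilde f$ or is at positive distance from it. For small $s_0$, (11) therefore implies
$$D:=d(f,g_0)=\|F(e^{i\theta}-e^{i(b+a\cdot x)})\|_2$$
for some $a\in\mathbb R^n$ and $|b|\le\pi$. The quantity $\|F(e^{i(b+a\cdot x)}-1)\|_2$ is then at most $C\omega_k(s_0)$. As a function of $(a,b)$ it is continuous, vanishes only at the origin, and tends to $\sqrt2\|f\|_2$ as $|a|\to\infty$. So $(a,b)$ is small.

On $|x|\le1$ the phase $\theta=\frac\lambda2(t\cdot x)^k+O(\lambda|t|^{k+2})$ is small too. Equivalence of norms on polynomials of degree at most $k$ gives
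$$D\ge\tfrac12\|F(\theta-b-a\cdot x)\|_{L_2(|x|\le1)}\ge c(|a|+|b|+\lambda|t|^k)-C\lambda|t|^{k+2}.$$
Since $|t|^k\le Cs_0$, we obtain $|a|+|b|\le CD$. Therefore
$$\|g_0-f\|_2\le D+(|a|+|b|)\|f\|_{H^1}\le CD.$$
By (11), $d(f,g)\ge c\,\omega_k(s)-\varepsilon^2\|f\|_2$. The last term is negligible because $\omega_k(s)\ge cs\ge c\,\varepsilon^{3/2}T^{-2}$. $\blacksquare$

Taking $\eta=\varepsilon^\kappa$ in (i) gives Hölder stability among functions supported in $K$, for nondegenerate $f$ of positive Sobolev smoothness. Some hypothesis on $f$ is necessary in (i), because uniqueness can fail [3].

We turn to the exact constant. For compactly supported $g$ with $\hat g(0)\ne0$, let $g^\circ$ be the unique function $cg(\cdot-a)$, $|c|=1$, with $\int g^\circ>0$ and $\operatorname{Re}\int t\,g^\circ(t)\,dt=0$. Its transform is
$$\hat g(x)\exp\big(-i\arg\hat g(0)-i\,x\cdot\operatorname{Im}\nabla\log\hat g(0)\big).$$
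Put $d^\circ(f,g)=\min\big(\|f^\circ-g^\circ\|_2,\ \|f^\circ-(\tilde g)^\circ\|_2\big)$.

*Theorem 2.4:* Let $f\in H^2$ be nondegenerate with $\hat f(0)\neq0$, and fix $\eta>0$. Then
$$\lim_{\varepsilon\to0}\ \log\frac1\varepsilon\cdot\sup_gd^\circ(f,g)=\frac2\pi\,\eta^2\,\|\Delta f\|_2,$$
where $g$ runs over the complex-valued $(\varepsilon,\eta)$-admissible functions.

*Proof.* Constants may now depend on $\eta$. By (9), $\hat g(0)\ne0$ for small $\varepsilon$, so $d^\circ$ is defined.

*First step: the limiting phase.* Take any sequence $\varepsilon\to0$ with admissible functions $g$, and keep the notation of the proof of Theorem 2.3(i). We pass to subsequences freely, and assume that $h_1$ is the same along the sequence.

Put $\tau=T/2$, so that $R\asymp\log M\asymp\tau$. By (4), the functions
$$\Theta_\varepsilon(z)=\tau^{-1}\big(\theta(\tau z/\eta)-\theta(0)\big)$$
have uniformly bounded imaginary parts on a fixed ball $B_{c'}$. We may assume that they converge locally uniformly to some $\Theta$. Let $H=\nabla^2\Theta(0)$, a real symmetric form.

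By (10), $T(\theta-\theta_0-\theta_1)(x)\to\eta^2H(x,x)$, with the majorant $C|x|^2$ on $|x|\le cR/2$. Also $TI_2\to0$, since $f\in H^2$. Hence
$$T\big(G_1e^{-i(\theta_0+\theta_1)}-F\big)\to i\eta^2H(x,x)F\quad\text{in }L_2.$$
By (4), $G_1e^{-i(\theta_0+\theta_1)}$ and $F$ have the same value and gradient at $0$, up to $O(M^{-3})$. Their normalizing phases and translations thus differ by $O(M^{-3})=o(1/T)$. Since $f\in H^1$, it follows that
$$\limsup T\,d^\circ(f,g)\le\eta^2\|H(x,x)F\|_2.$$
For the upper bound it remains to show that $|H(e,e)|\le2/\pi$ for every real unit vector $e$.

*Second step: a plurisubharmonic limit.* Let $U_\varepsilon(z)=\tau^{-1}\log|G_1(\tau z/\eta)|$. By (4), $U_\varepsilon+\operatorname{Im}\Theta_\varepsilon\le h(y)/\eta+o(1)$ on $B_{c'}$.

By (1), every unit ball in $B_R$ contains a point where $|F|\ge R^{-C}e^{h(y)}$, which is much larger than the error in (4). So each $z\in B_{c'}$ is a limit of points along which $U_\varepsilon+\operatorname{Im}\Theta_\varepsilon\to h(y)/\eta$. By (P) and (9), a subsequence of $U_\varepsilon$ converges to a plurisubharmonic $U$ with
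$$U=h(y)/\eta-\operatorname{Im}\Theta\ \text{ on }B_{c'},\qquad U\le h_1(y)/\eta+|y|\ \text{ on }\mathbb C^n,$$
$$U(z)+U(\bar z)\le\frac{h(y)+h(-y)}\eta+2\max(0,|y|-1).$$

*Third step: the bound on $H$.* For $\operatorname{Im}\zeta>0$ set
$$v_+(\zeta)=\Big(1+\frac{h_1(e)}\eta\Big)\operatorname{Im}\zeta-U(\zeta e),\qquad v_-(\zeta)=\Big(1+\frac{h_1(-e)}\eta\Big)\operatorname{Im}\zeta-U(\bar\zeta e).$$
These functions are nonnegative and superharmonic. In the strip $0<\operatorname{Im}\zeta<1$ we have $v_++v_-\ge2\operatorname{Im}\zeta$, with equality near $0$. The minimum principle gives equality throughout the strip. So $v_\pm$ are harmonic there and vanish continuously on $\mathbb R$.

The Riesz and Herglotz representations now give
$$v_\pm(\zeta)=\sigma_\pm\operatorname{Im}\zeta+\int\log\Big|\frac{\zeta-\bar w}{\zeta-w}\Big|\,d\mu_\pm(w).$$
Here $\sigma_\pm\ge0$, the positive measures $\mu_\pm$ live on $\operatorname{Im}w\ge1$, and $\int|w|^{-2}\operatorname{Im}w\,d\mu_\pm<\infty$. The normal derivatives of $v_\pm$ on $\mathbb R$ are the restrictions of
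$$a_\pm(\zeta)=\sigma_\pm+\int\frac{2\operatorname{Im}(w-\zeta)}{|w-\zeta|^2}\,d\mu_\pm(w),$$
which are nonnegative and harmonic in $\operatorname{Im}\zeta<1$.

Their sum equals $2$ on $\mathbb R$. In the lower half-plane it therefore equals $2+b|\operatorname{Im}\zeta|$ for some $b\ge0$. Dominated convergence gives $a_\pm(-i\rho)=o(\rho)$ as $\rho\to\infty$, so $b=0$. Hence $a_++a_-\equiv2$, and $|a_+-1|\le1$ in $\operatorname{Im}\zeta<1$.

For small real $\xi$ we have $a_+(\xi)=e\cdot\nabla\Theta(\xi e)+\mathrm{const}$. Writing $a_+-1$ as a Poisson integral over $\operatorname{Im}\zeta=1$, we conclude that
$$|H(e,e)|=|a_+'(0)|\le\int_{\mathbb R}\Big|\frac d{d\xi}\frac1{\pi(1+\xi^2)}\Big|\,d\xi=\frac2\pi .$$

*Fourth step: sharpness.* Now define $\tau>0$ by $\cosh^2\tau=\|f\|_2/\varepsilon$, so that $\tau=T/2+O(1)$. Put
$$w_j=\pi(j+\tfrac12)+i\tau,\qquad p(\zeta)=\prod_{j\ge0}\big(1-\zeta^2/w_j^2\big).$$
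Then $|p(\zeta)|\le\cosh|\zeta|$. An even function of exponential type that equals $1$ at the origin is determined by its zeros, so
$$pp^*=\frac{\cos(\zeta+i\tau)\cos(\zeta-i\tau)}{\cosh^2\tau}=1-\frac{\sin^2\zeta}{\cosh^2\tau}.$$
Thus $1-\cosh^{-2}\tau\le|p|\le1$ on $\mathbb R$. By Phragmén–Lindelöf, $|p(\zeta)|\le e^{|\operatorname{Im}\zeta|}$.

The function $P(z)=p(\eta\sqrt{z\cdot z})$ is entire. It is bounded by $e^{\eta|y|}$, since $|\operatorname{Im}\sqrt{z\cdot z}|\le|y|$. By the Paley–Wiener theorem, $\hat g=FP$ defines an admissible $g$. As $P(0)=1$ and $\nabla P(0)=0$, the transform of $g^\circ$ is $P\widehat{f^\circ}$.

Comparison with integrals gives $\sum w_j^{-2}=(i\pi\tau)^{-1}+O(\tau^{-2})$ and $\sum|w_j|^{-2}=O(\tau^{-1})$. Hence
$$T(P(x)-1)\to\frac{2i}\pi\eta^2|x|^2.$$
Fatou's lemma gives $\liminf T\|g^\circ-f^\circ\|_2\ge\frac2\pi\eta^2\|\Delta f\|_2$. Finally, $\|(\tilde g)^\circ-f^\circ\|_2$ equals $\|g^\circ-f^\circ\|_2$ if $f^\circ$ is its own reflection. Otherwise it stays bounded below, since $g^\circ\to f^\circ$. $\blacksquare$

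## Appendix

*Proof of Theorem 2.1.* Here $h$ denotes the support function of $E$, and constants depend only on $E$ and $l$. Put
$$J_f(z)=e^{-h(y)}\big(F(z),\nabla F(z)\big).$$
The supremum and the Lipschitz constant of $J_f$ are at most $C\|f\|_2$. If (1) holds with this $h$, then $K=\operatorname{conv}E$, since otherwise $J_f(iy)$ decays exponentially along a ray.

Regard $Y=H^{l+n}_E$ as a real Hilbert space with orthonormal basis $(b_j)$. Its embedding in $H^l_E$ is Hilbert–Schmidt. So $W=\sum\xi_jb_j$, with independent standard real Gaussians $\xi_j$, converges almost surely in $H^l_E$.

Let $L:H^l_E\to\mathbb R^q$ be continuous and real-linear. Suppose that each $v$ has a preimage of $Y$-norm at most $D|v|$. Then $LW$ has covariance at least $D^{-2}$, so $L(f_0+W)$ has density at most $D^q$.

*Densities.* Fix $z$ and at most three points $w_i$ at distance at least $\delta\in(0,1]$ from $z$. We claim that for each $v\in\mathbb C^{n+1}$ there is a smooth complex $\varphi$ supported in $E$ with
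$$J_\varphi(z)=v,\qquad J_\varphi(w_i)=0,\qquad\|\varphi\|_{H^{l+n}}\le\big((2+|z|)/\delta\big)^C|v|.$$
Indeed, $E$ contains a ball of radius $\rho=c/(2+|z|)$ whose centre $t_1$ satisfies $t_1\cdot y\ge h(y)-1$. Let $\chi$ be a fixed bump function in the unit ball with $\hat\chi(0)=1$, and put
$$\varphi_0(t)=\rho^{-n}\chi\big((t-t_1)/\rho\big)e^{i(t-t_1)\cdot z}.$$
Then $|\hat\varphi_0(z)|\ge e^{h(y)-1}$ and $|J_{\varphi_0}(z)|\le C$. Choose affine functions $q_i$ with $q_i(z)=1$, $q_i(w_i)=0$ and $|\nabla q_i|\le1/\delta$. Take $\hat\varphi=\ell\,\hat\varphi_0\prod q_i^2$, where the affine function $\ell$ solves the triangular system $J_\varphi(z)=v$. This proves the claim.

For real spaces use $\varphi+\bar\varphi$, whose transform is $\hat\varphi(w)+\overline{\hat\varphi(-\bar w)}$. Choosing the $w_i$ among $\bar z,-z,-\bar z$, and also exchanging $z$ with $\bar z$, we obtain the following bounds for $f=f_0+W$.

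1. The vector $(J_f(z),\overline{J_f(\bar z)})\in\mathbb C^{2n+2}$ has density at most $\Lambda(z)^C$.
2. The vector $J_f(z)\in\mathbb C^{n+1}$ has density at most $(2+|z|)^C$ for complex spaces, and at most $\big((2+|z|)/\min(1,|x|)\big)^C$ for real spaces.
3. For real spaces, $J_f(iy)\in\mathbb R\times i\mathbb R^n$ has density at most $(2+|y|)^C$.

In particular $F(0)\neq0$ almost surely.

*From points to uniform bounds.* Let $X$ be an almost surely bounded and Lipschitz random map on a subset of $\mathbb R^q$. Let $\lambda(z)\ge2+|z|$ be a weight and $\Sigma$ a closed set. Suppose that
$$\mathbb P\{|X(z)|\le j,\ \operatorname{dist}(X(z),\Sigma)<\delta\}\le j^C\delta^{q+1}\qquad(\lambda(z)\le j,\ \delta\le1).$$
Then almost surely $\operatorname{dist}(X,\Sigma)\ge\lambda^{-N}$ everywhere, for some random $N$.

To see this, take a $j^{-m}$-net of $\{\lambda\le j\}$ with $O(j^{q(m+1)})$ points, and put $\delta=2j^{1-m}$. The event above occurs at some net point with probability $O(j^{C+2q+1-m})$, which is summable in $j$ for large $m$. By Borel–Cantelli and the Lipschitz bound, $\operatorname{dist}(X,\Sigma)\ge j^{1-m}$ on $\{\lambda\le j\}$ for all large $j$, as required.

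For complex spaces, item 2 with $\Sigma=\{0\}$ now gives (1). For real spaces, item 3 gives (1) on $i\mathbb R^n$. The Lipschitz bound extends it to a region $|x|\le(2+|z|)^{-N_1}$, and item 2 covers the rest.

For (2), use item 1 with
$$\Sigma=\{((0,u),(0,v)):u,v\in\mathbb C^n\text{ linearly dependent}\}.$$
This set is parametrized by the pairs $(u,\zeta u)$ and $(\zeta u,u)$ with $|\zeta|\le1$, that is, by $2n+2$ real parameters in a space of real dimension $4n+4$. Its $\delta$-neighbourhood in the ball of radius $j$ therefore has volume at most $j^C\delta^{2n+2}$. Hence $\operatorname{dist}(X,\Sigma)\ge\Lambda^{-N}$ almost surely. At a point of $Z$ this distance is at most $e^{-h(-y)}(|F^*|+|\nabla_ZF^*|)$, which proves (2). $\blacksquare$

*Proof of Theorem 2.2.* We use Lemma 2.2 with $M=R$. Call a quantity *negligible* if it is bounded by $R^Ce^{-\alpha R/40}$. Let $Z_1$ be a component of $Z\cap B_R$, and let $Z_0$ be the union of the others. We show that $B_{c_0R}$ cannot meet both.

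*First step: a decaying form.* By Lemma 2.2(b), the parts of $Z_0$ and $Z_1$ in $B_{R-1}$ are at distance at least $r$. So there is a smooth $\chi:B_{R-2}\to[0,1]$ with $|\nabla\chi|\le C/r$ that equals $j$ within distance $r/4$ of $Z_j$, for $j=0,1$.

The form $\mu=\bar\partial\chi/F$ is smooth and closed. Lemma 2.2(a), applied to $u=1/F$, gives $|\mu|\le R^Ce^{-h(y)}$. Put $\Gamma(z)=\exp(-\alpha\,z\cdot z/(10R))$. On $B_R$,
$$|\Gamma|\le e^{0.1h(y)},\qquad|\Gamma|e^{-h(y)}\le e^{-\alpha|z|^2/(10R)}.$$
Let $\sigma$ be a cutoff supported in $B_{3R/4}$ and equal to $1$ on $B_{R/2}$, with $|\nabla\sigma|\le1$. Then $\nu=\sigma\Gamma\mu=\sum\nu_jd\bar z_j$ has compact support and satisfies $|\nu|\le R^Ce^{-0.9h(y)}$. Moreover, $\bar\partial\nu$ is negligible.

*Second step: a solution with the same decay.* For a real unit vector $v$ put
$$\nu_v=\sum v_j\nu_j,\qquad\bar\partial_v=\sum v_j\frac\partial{\partial\bar z_j},\qquad S_v\varphi(z)=-\frac1\pi\int_{\mathbb C}\varphi(z+\zeta v)\frac{dA(\zeta)}\zeta.$$
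The Cauchy–Pompeiu formula says that $S_v\bar\partial_v\varphi=\varphi$ for smooth compactly supported $\varphi$. For independent $v,v'$, Fubini's theorem gives
$$S_v\nu_v-S_{v'}\nu_{v'}=S_vS_{v'}(\bar\partial_{v'}\nu_v-\bar\partial_v\nu_{v'}).$$
If $|v\cdot v'|\le2^{-1/2}$, this is negligible on $B_R$, because both integration variables are $O(R)$. Every $v$ satisfies this condition with $v'=e_1$ or $v'=e_2$, and so does the pair $e_1,e_2$. Hence $u=S_{e_1}\nu_1$ differs negligibly from every $S_v\nu_v$ on $B_R$.

Given $z\in B_R$, pick $t\in K$ with $t\cdot y=h(y)$. Since $n\ge2$, we can pick $v\perp t$. Then $h(\operatorname{Im}(z+\zeta v))\ge t\cdot y=h(y)$ for all $\zeta$. Estimating $S_v\nu_v(z)$ along this line gives
$$|u(z)|\le R^C\big(e^{-0.9h(y)}+e^{-\alpha R/40}\big).\tag{12}$$
The form $\bar\partial u-\nu$ has components $S_{e_1}(\bar\partial_{e_j}\nu_1-\bar\partial_{e_1}\nu_j)$. It is therefore negligible, and it is closed on $B_{R/2}$. By (D), a negligible change of $u$ achieves $\bar\partial u=\Gamma\mu$ on $B_{R/2}$ and preserves (12). With $c_1=\alpha/(40\beta)$, we get $|u|\le R^Ce^{-0.9h(y)}$ on $B_{c_1R}$.

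*Third step: an almost idempotent function.* The function $P=\Gamma\chi-Fu$ is holomorphic on $B_{c_1R}$ and bounded by $R^Ce^{0.1h(y)}$. It equals $0$ on $Z_0$ and $\Gamma$ on $Z_1$. Since $\nabla F\ne0$ on $Z$, the function
$$Q=P(P-\Gamma)/F$$
is holomorphic. By Lemma 2.2(a), $|Q|\le R^Ce^{-0.8h(y)}$ on $B_{c_1R-1}$.

For $z\in B_{c_1R/3}$, average $\log|Q|$ over the circle $z+\zeta e_1$, $|\zeta|=c_1R/3$. The mean of $|y_1+\operatorname{Im}\zeta|$ is at least $2|\zeta|/\pi$. Hence $|Q(z)|\le R^Ce^{-c_2R}$ for some $c_2>0$. For small $c_0$ and large $R$, the function $p=P/\Gamma$ therefore satisfies
$$|p(p-1)|=\frac{|QF|}{|\Gamma|^2}\le R^C\exp\big((-c_2+\beta c_0+\alpha c_0^2/5)R\big)<\frac14$$
on $B_{c_0R}$. Thus $\operatorname{Re}p\ne1/2$ on this connected set. Since $p=j$ on $Z_j$, the ball cannot meet both $Z_0$ and $Z_1$. $\blacksquare$

## References

[1] J. L. C. Sanz and T. S. Huang. Unique reconstruction of a band-limited multidimensional signal from its phase or magnitude. J. Opt. Soc. Am., **73**: 1446–1450, 1983.

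[2] M. H. Hayes. The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. IEEE Trans. Acoust. Speech Signal Process., **30**: 140–154, 1982.

[3] R. G. Novikov and T. Xu. On non-uniqueness of phase retrieval in multidimensions. J. Fourier Anal. Appl., **32**, 26, 2026.

[4] P. Grohs, S. Koppensteiner and M. Rathmair. Phase retrieval: uniqueness and stability. SIAM Review, **62**: 301–350, 2020.

[5] J. Cahill, P. Casazza and I. Daubechies. Phase retrieval in infinite-dimensional Hilbert spaces. Trans. Amer. Math. Soc. Ser. B, **3**: 63–76, 2016.

[6] R. Alaifari and P. Grohs. Phase retrieval in the general setting of continuous frames for Banach spaces. SIAM J. Math. Anal., **49**: 1895–1911, 2017.

[7] S. Bertolini, J. de Dios Pont, B. Pineau, M. A. Taylor and J. P. G. Ramos. $L^2$-stability for STFT phase retrieval. arXiv:2605.20527, 2026.

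[8] Y. Xia and Z. Xu. Fourier phase retrieval for finite unions of intervals. arXiv:2606.19855, 2026.

[9] S. Steinerberger. On the stability of Fourier phase retrieval. J. Fourier Anal. Appl., **28**, 29, 2022.

[10] J. Railo. A note on the Fourier magnitude data and Sobolev embeddings. J. Fourier Anal. Appl., **30**, 59, 2024.

[11] A. Zakharova. On the stability of phase retrieval.

[12] J. R. Fienup. Reconstruction of a complex-valued object from the modulus of its Fourier transform using a support constraint. J. Opt. Soc. Am. A, **4**: 118–123, 1987.

[13] X. Huang, R. Harder, G. Xiong, X. Shi and I. Robinson. Propagation uniqueness in three-dimensional coherent diffractive imaging. Phys. Rev. B, **83**, 224109, 2011.

[14] A. H. Barnett, C. L. Epstein, L. Greengard and J. Magland. Geometry of the phase retrieval problem. Inverse Problems, **36**, 094003, 2020.

[15] N. Kerzman. Hölder and $L^p$ estimates for solutions of $\bar\partial u=f$ in strongly pseudoconvex domains. Comm. Pure Appl. Math., **24**: 301–379, 1971.

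[16] L. Hörmander. The Analysis of Linear Partial Differential Operators I. Springer, 1983.

[17] R. G. Lane, W. R. Fright and R. H. T. Bates. Direct phase retrieval. IEEE Trans. Acoust. Speech Signal Process., **35**: 520–526, 1987.

[18] L. Ehrenpreis. A new proof and an extension of Hartogs' theorem. Bull. Amer. Math. Soc., **67**: 507–509, 1961.

[19] D. A. Huffman. The generation of impulse-equivalent pulse trains. IRE Trans. Inform. Theory, **8**: 10–16, 1962.

[20] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Amer. Math. Soc., **27**: 217–238, 1992.
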